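# The Compression Floor Determines the Approximability of Multi-Task Distributed Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider pipelined inference tasks that share an edge network and compress their activations to maximize accuracy under time-averaged delay constraints. The existing guarantee for this problem contains an optimization gap that is assumed rather than bounded. We determine how far it can be improved, for concave non-decreasing accuracy functions, i.i.d. channels, and compression rates bounded below by $\theta$. Unless P = NP, the best polynomial-time approximation ratio is exactly $2\sqrt\theta/(1+\sqrt\theta)$. If delays may exceed their targets by a factor $\sigma$, the best ratio is multiplied by $\sigma+\sqrt{\sigma^2-\sigma}$, until it reaches one. The hardness holds on a line network with a constant, known channel. We also find the exact additive gap of the best polynomial-time primal step. Finally, with random channels and only two tasks, beating $2\sqrt\theta/(1+\sqrt\theta)$ takes a number of accuracy evaluations exponential in the pipeline length, with no complexity assumption.

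## 1 Introduction

A model too large for one edge device can be split into stages and pipelined across several. The activations passed between stages then compete for bandwidth, and compressing them trades accuracy for throughput.

Gholami et al. [1] formalize this tradeoff. When channel state information (CSI) is available and delay targets hold in every slot, they reduce the multi-task problem to a convex program. Without CSI, they impose the targets on average and apply stochastic dual descent. Its primal step is non-convex, and they solve it by block coordinate descent. Their guarantee [1, Thm. 4] loses the error $C_{\rm gap}$ of this step, which is assumed to be bounded [1, Assumption 5]. This leaves open whether a better solver, or a different controller, could remove the loss.

We show that the loss cannot be removed efficiently, and we compute it. It depends only on the *compression floor* $\theta\in(0,1)$, the smallest fraction of an activation that may be sent. Define

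$$
\alpha=\frac{2\sqrt\theta}{1+\sqrt\theta},\qquad
\rho(\sigma)=\min\Big\{1,\ \alpha\big(\sigma+\sqrt{\sigma^2-\sigma}\big)\Big\},\qquad
\kappa=\frac{1-\sqrt\theta}{4(1+\sqrt\theta)}.
$$

Then $\rho(1)=\alpha$, and $\rho(\sigma)<1$ exactly when $\sigma<\sigma^*=(1+\sqrt\theta)^2/(4\sqrt\theta)$.

Our results assume concave non-decreasing Lipschitz accuracies, i.i.d. channels, and strictly feasible targets. They hold up to arbitrarily small errors.

- We give a convex program that recovers a fraction $\rho(\sigma)$ of the optimal accuracy with delays at most $\sigma$ times their targets. It applies to every topology and can be solved online without a channel estimator.
- We prove that beating $\rho(\sigma)$ is NP-hard for every $1\le\sigma<\sigma^*$, even on a line with a constant, known channel.
- We solve the primal step of [1] in polynomial time with $C_{\rm gap}=\kappa W$, where $W$ is the total weighted accuracy range. Guaranteeing any smaller multiple of $W$ is NP-hard.
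- We construct two-task instances with random channels on which one fixed configuration attains full accuracy, yet exceeding $\alpha$ takes exponentially many accuracy evaluations.

Section 2 discusses earlier work, and Section 3 states the model and theorems. Section 4 evaluates the constants at the floors used in [1], and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

**Compression and Delay in Networks.** The closest work is [1], whose model we adopt. We know of no published approximation ratio or hardness result for it. Assuming an additive error in each slot's decision is standard in Lyapunov optimization [2]. Joint compression and caching is NP-hard [3], as is utility maximization under maximum-delay constraints [4]. Those problems involve placement or routing decisions. Here both are fixed, and all decisions are continuous.

**Convex Relaxations.** Our algorithms combine classical tools: convexity of $x^2/s$ [5], secant relaxation [6], the ellipsoid method [7], and online convex optimization with stochastic constraints [8]. The number $\sigma^*$ is the constant in Kantorovich's inequality for the interval $[\sqrt\theta,1]$. Our contribution is to show that the resulting guarantees are optimal among all efficient algorithms.

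**Lower Bounds.** Our reductions start from the hardness of balanced hypergraph coloring, due to Guruswami and Lee [9]. Our query bound hides a random set in the objective, following the method used for submodular maximization in [10].

## 3 Methodology

### 3.1 System Model

**Tasks and Delays.** Each task $k\in[K]$ follows a fixed path of nodes and links, and has weight $w_k>0$ and target rate $R_k>0$. Its $i$-th stage takes time $\tau_{i,k}>0$. Its $i$-th hop carries an activation of size $a_{i,k}>0$ over a link of capacity $c_{i,k}$.

A *configuration* $(\eta,s)$ consists of compression rates $\eta_{i,k}\in[\eta^{\min}_{i,k},1]$ and positive shares $s^{\rm cmp}_{i,k},s^{\rm com}_{i,k}$. The shares sum to at most one on each node and each link. All floors satisfy $\eta^{\min}_{i,k}\ge\theta$, for a fixed rational $\theta\in(0,1)$. The delay of task $k$ is

$$
D_k(\eta,s,c)=\max\Big\{\max_i\frac{\tau_{i,k}}{s^{\rm cmp}_{i,k}},\ \max_i\frac{a_{i,k}\,\eta_{i,k}}{c_{i,k}\,s^{\rm com}_{i,k}}\Big\}.
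$$

**Accuracy.** Task $k$ has accuracy $A_k(\eta_k)\ge0$. We measure the *gain* over maximal compression, and write $W$ for its range:

$$
U(\eta)=\sum_k w_k\big(A_k(\eta_k)-A_k(\eta_k^{\min})\big),\qquad W=U(\mathbf 1).
$$

An approximation ratio for the gain implies the same ratio for weighted accuracy. The two objectives coincide in our hard instances, which have $A_k(\eta^{\min}_k)=0$.

**Assumption 1 (Accuracy).** Each $A_k$ is concave, non-decreasing and Lipschitz. An oracle returns its value and a nonnegative supergradient bounded by the Lipschitz constant.

**Assumption 2 (Channel).** The capacity vectors $c(t)$ are i.i.d. across slots, with entries in a known interval $[c_{\min},c_{\max}]$, where $c_{\min}>0$. The vector $c(t)$ is revealed after the decision for slot $t$.

**Assumption 3 (Margin).** For some $\gamma>0$, a fixed configuration has $\mathbb E D_k\le 1/R_k-\gamma$ for all $k$.

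A policy may be randomized and may depend on the past. Over a horizon $T$, its gain is $\frac1T\sum_t\mathbb E\,U(\eta(t))$. It is *$\sigma$-feasible* if $\frac1T\sum_t\mathbb E D_k(t)\le\sigma/R_k$ for every $k$.

**Problem 1 (Time-Averaged Multi-Task).** Maximize the gain over 1-feasible policies. We denote the supremum by OPT.

This is Problem 4 of [1] with i.i.d. channels, all tasks active, and fixed targets. Our lower bounds therefore also apply to that more general problem.

Choosing a slot uniformly at random turns any policy into a random configuration that is independent of the channel and has the same expected gain and delays. Conversely, any random configuration can be played afresh in every slot. We identify the two throughout.

Running times count arithmetic operations, square roots and oracle calls. The margin and Lipschitz constants are part of the input.

### 3.2 An Achievable Tradeoff

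Averaging changes the problem even when the channel is constant. Let two tasks share one link of capacity $9/8$, with $\theta=1/4$, $a=R=1$, and negligible computation. A fixed configuration needs $\eta_1+\eta_2\le9/8$. Now let the tasks alternate between rates $1$ and $1/4$, with shares $2/3$ and $1/3$. Their delays alternate between $4/3$ and $2/3$, so the targets hold on average, while $\eta_1+\eta_2=5/4$.

To bound this effect, we parametrize each hop by $y\in[0,1]$. With $r=\sqrt{\eta^{\min}_{i,k}}$, set

$$
\eta^-(y)=\big(r+(1-r)y\big)^2,\qquad \eta^+(y)=r^2+(1-r^2)y .
$$

We charge delay for $\eta^-$ and credit accuracy for its secant $\eta^+$:

$$
\max_{y,s}\ U(\eta^+(y))\quad\text{subject to}\quad \mathbb E_c\,D_k(\eta^-(y),s,c)\le 1/R_k\ \text{ for all }k. \tag{1}
$$

We then run the pipeline with shares $s$ and rates $\min\{\mathbf 1,\sigma\eta^-(y)\}$.

**Theorem 1 (Achievable Ratio).** *Let Assumptions 1–3 hold, and fix $\sigma\ge1$.*

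*(a) Suppose the channel distribution is given as a finite list. A fixed $\sigma$-feasible configuration with gain at least $\rho(\sigma)\,\mathrm{OPT}-\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*(b) Suppose the distribution is unknown. A policy using polynomial time per slot has gain at least $\rho(\sigma)\,\mathrm{OPT}-O(T^{-1/2})$ and average expected delays at most $\sigma/R_k+O(T^{-1/2})$. The hidden constants are polynomial in the instance size, its numerical parameters and their reciprocals.*

App. A gives the proof. On a constant channel, a fixed 1-feasible configuration meets its targets in every slot. Hence the CSI-aware convex program of [1, Thm. 2] is itself an $\alpha$-approximation for Problem 1 on such channels.

### 3.3 A Matching Lower Bound

**Theorem 2 (Optimality of the Tradeoff).** *Fix $1\le\sigma<\sigma^*$ and $\epsilon>0$. There is a constant $p>0$ for which it is NP-hard to distinguish instances with $\mathrm{OPT}\ge p$ from instances on which every $\sigma$-feasible policy has gain at most $(\rho(\sigma)+\epsilon)p$.*

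*The instances satisfy Assumptions 1–3. All tasks traverse the same line, all links have the same constant capacity, and every task has accuracy $(\min_i\eta_{i,k}-\theta)/(1-\theta)$.*

App. B gives the proof. It also shows that, unless NP = RP, no randomized online controller beats $\rho(\sigma)$ by a constant using polynomially many slots and polynomial computation. Better channel estimation cannot help, because the channel is known exactly. The difficulty lies in choosing which tasks should run uncompressed in the same slot.

### 3.4 The Primal Optimization Gap

Given an estimate $\hat c$ and multipliers $\nu_k>0$, the primal step of [1, Alg. 2] maximizes, up to an additive constant,

$$
\Phi(\eta,s)=U(\eta)-\sum_k\nu_kD_k(\eta,s,\hat c).
$$

In the notation of [1], $\nu_k=\mu\lambda_k$.

**Theorem 3 (Exact Primal Gap).** *Let Assumption 1 hold.*

*(a) For all $\hat c$ and $\nu$, a configuration with $\Phi\ge\max\Phi-\kappa W-\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

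*(b) For every fixed $\epsilon\in(0,\kappa)$, it is NP-hard to find a configuration with $\Phi\ge\max\Phi-(\kappa-\epsilon)W$.*

App. C gives the proof. Replacing block coordinate descent by the solver in (a) turns Assumption 5 of [1] into a proved bound, whatever the size of the multipliers.

The fixed points of block coordinate descent obey no such bound. Let two tasks share two links, with $a=\hat c=w=1$, negligible computation, and $\nu_1=\nu_2=\nu\ge1/(1-\theta)$. Let $A_k$ be the mean of $(\eta_{i,k}-\theta)/(1-\theta)$ over the two hops. Consider

$$\eta_1=(\theta,1),\qquad \eta_2=(1,\theta),\qquad s^{\rm com}=\eta/(1+\theta).$$

For these rates, the two link constraints add up to $(1+\theta)(1/D_1+1/D_2)\le2$, so the shares are optimal. For these shares, raising a rate above $\theta$ costs more than it gains, and lowering one from $1$ saves no delay. This is therefore a fixed point, with $\Phi=1-2\nu(1+\theta)$. Maximal compression with equal shares gives $\Phi=-4\nu\theta$. The gap is at least $2\nu(1-\theta)-1$, which is unbounded in $\nu$.

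### 3.5 Two Tasks and Black-Box Accuracy

A single task on a simple path receives all resources, and Problem 1 is then convex. With random channels, a second task already forces the ratio $\alpha$. In [1], the accuracy function is accessed by running the model on held-out data. For such black-box access, the lower bound is unconditional.

**Theorem 4 (Two-Task Lower Bound).** *For every $\epsilon>0$ there is $\zeta>0$ such that the following holds for instances with two tasks on a line of $n$ links. The instances have i.i.d. two-valued link capacities and $W=1$, and they satisfy Assumptions 1–3.*

*(a) For infinitely many $n$ there is a family of instances, differing only in $A_1$, each of which has a fixed 1-feasible configuration of gain $1$. Any randomized controller that is $(1+\zeta)$-feasible on the whole family and makes at most $e^{\zeta n}$ oracle calls has gain at most $\alpha+\epsilon$ on some member. The horizon is arbitrary, and observing the accuracy of a played configuration counts as a call.*

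*(b) If $A_1$ is given explicitly as a minimum of affine functions, it is NP-hard to distinguish $\mathrm{OPT}=1$ from the case that every $(1+\zeta)$-feasible policy has gain at most $\alpha+\epsilon$.*

App. D gives the proof. Together with Theorem 1, this shows that the worst-case additive loss of the best efficient algorithm for Problem 1 is exactly $(1-\alpha)W=4\kappa W$.

## 4 Evaluation

We evaluate the constants at the two floors in [1, Table 1]. We include $\sigma=1.05$ because the experiments in [1] accept 5% excess delay.

| Floor $\theta$ | Models in [1] | Ratio $\alpha$ | Ratio $\rho(1.05)$ | Lossless factor $\sigma^*$ | Primal gap $\kappa$ |
|---|---|---|---|---|---|
| $1/4$ | Gemma, Llama | $2/3$ | 0.853 | $9/8$ | $1/12$ |
| $1/8$ | MLP, ResNet, Flan-T5 | 0.522 | 0.668 | 1.295 | 0.119 |

The first few percent of slack are the most valuable, since $\rho(\sigma)-\alpha$ grows like $\sqrt{\sigma-1}$. At $\theta=1/4$, allowing 12.5% excess delay recovers the full optimum, and no smaller allowance does so in polynomial time unless P = NP. These are worst-case figures, and they do not describe the particular workloads measured in [1].

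## 5 Conclusion

For i.i.d. channels and concave non-decreasing accuracies, the compression floor determines the best efficient approximation ratio, its tradeoff with delay, and the best primal gap. Our hard instances use long pipelines, and their accuracy is limited by the most compressed hops. Stronger guarantees must therefore use further structure. The exact thresholds for short pipelines, and for accuracy that is additive across hops, are not settled here.

## A Proof of Theorem 1

**Part A: Program (1) is a convex relaxation.** Its objective is concave because $\eta^+$ is affine. Every term of $D_k(\eta^-(y),s,c)$ is a positive multiple of $1/s$ or of $(r+(1-r)y)^2/s$, and is thus jointly convex. Maxima and expectations preserve convexity.

Take any 1-feasible random configuration $(\eta,s)$, and write $\eta=\eta^-(Y)$. It is independent of $c$, so Jensen's inequality makes $(\mathbb EY,\mathbb Es)$ feasible for (1). Since $\eta^+(y)-\eta^-(y)=(1-r)^2y(1-y)\ge0$,

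$$
U(\eta^+(\mathbb EY))\ \ge\ \mathbb E\,U(\eta^+(Y))\ \ge\ \mathbb E\,U(\eta).
$$

The value of (1) is therefore at least OPT.

**Part B: Rounding.** Fix any $(y,s)$, and put $\eta=\min\{\mathbf 1,\sigma\eta^-(y)\}$ and $\rho=\rho(\sigma)$. Expanding both sides verifies the identity

$$
\sigma\eta^-(y)-r^2=2r(1-r)\big(\sigma+\sqrt{\sigma^2-\sigma}\big)y+\big(r\sqrt{\sigma-1}-(1-r)y\sqrt\sigma\big)^2. \tag{2}
$$

As $2r/(1+r)\ge\alpha$, the right side is at least $\rho(1-r^2)y$. Thus $\sigma\eta^-(y)\ge(1-\rho)\eta^{\min}+\rho\,\eta^+(y)$. The latter vector is at most $\mathbf 1$, so $\eta$ also dominates it. Monotonicity and concavity of $U$, together with $\eta\le\sigma\eta^-(y)$, give

$$
U(\eta)\ge\rho\,U(\eta^+(y)),\qquad D_k(\eta,s,c)\le\sigma D_k(\eta^-(y),s,c). \tag{3}
$$

**Part C: Computation.** Every feasible point of (1) has $s^{\rm cmp}_{i,k}\ge R_k\tau_{i,k}$ and $s^{\rm com}_{i,k}\ge\theta R_ka_{i,k}/c_{\max}$. Restrict the shares to be at least half these bounds. The domain of $(y,s)$ is then a polytope on which all functions have bounded values and subgradients. By Assumption 3, some point with $y=0$ satisfies every delay constraint with slack $\gamma$.

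For (a), the ellipsoid method [7] finds a feasible point of (1) within $\epsilon$ of optimal. Apply (3) to it.

For (b), we use the following result of [8, Sec. III]. Consider a convex loss and i.i.d. convex constraint functions on a compact convex set, with bounded values and subgradients. Suppose each constraint function is revealed after the decision, and some point satisfies the expected constraints with slack $\gamma$. Then an algorithm making one projection per slot has $O(\sqrt T)$ expected regret against the best point feasible in expectation, and $O(\sqrt T)$ expected cumulative value for each constraint. The constants are polynomial in the bounds, the diameter, the number of constraints and $1/\gamma$.

Run this algorithm with loss $-U(\eta^+(y))$ and constraints $D_k(\eta^-(y),s,c(t))-1/R_k$, and apply (3) in every slot. ∎

## B Proof of Theorem 2

We use the main theorem of Guruswami and Lee.

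**Lemma 1 ([9]).** *For all integers $q,Q\ge2$ and every $\zeta>0$, it is NP-hard to distinguish the following cases for a $Qq$-uniform hypergraph.*

- *Yes: the vertices can be colored with $q$ colors so that each color appears at least $Q-1$ times in every hyperedge.*
- *No: every set containing at least a fraction $\zeta$ of the vertices contains a hyperedge.*

The next reduction serves both Theorem 2 and Theorem 3(b). Write $r=\sqrt\theta$ and $\bar D=\frac1K\sum_kD_k$.

**Lemma 2 (Reduction).** *Fix a rational $p\in(0,1)$ and a rational $\zeta\in(0,1)$, and let $b=r+(1-r)p$. There is a rational $\beta\in[b^2,b^2+\zeta]$ for which it is NP-hard to distinguish the following cases, on instances of the form in Theorem 2 with $W=1$ and all $R_k=1$.*

- *Yes: some random configuration has $\mathbb EU=p$ and $\mathbb ED_k=1$ for all $k$.*
- *No: every configuration satisfies*
$$\theta+(1-\theta)U\le\beta\bar D+\zeta. \tag{4}$$

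*Proof.* Write $p=j/q$. Choose an integer $Q\ge3/\zeta$ and a rational $\beta\in[b^2+2/Q,\ b^2+3/Q]$, and let $m=Qq$. Take a hypergraph from Lemma 1, with $K$ vertices.

Build a line with one link of capacity $m\beta$ for each hyperedge $e$. Each vertex $k$ becomes a task that traverses the whole line, with weight $1/K$, floors $\theta$, and stage times $\theta/K$. Its activation size is $a_{e,k}=1$ if $k\in e$, and $a_{e,k}=1/K$ otherwise.

To check Assumption 3, use rates $\theta$, computation shares $1/K$, and link shares $a_{e,k}/(m+1)$. Since $\beta\ge b^2(1+1/m)$, all delays are at most $\theta/b^2<1$.

*Yes case.* Choose $j$ of the $q$ colors uniformly at random. Let $X_k=1$ if the color of $k$ is chosen, and $X_k=r$ otherwise, so that $\mathbb EX_k=b$. Use computation shares $1/K$ and set

$$
\eta_{e,k}=X_k^2,\qquad s^{\rm com}_{e,k}=\frac{a_{e,k}\,bX_k}{m\beta}.
$$

Each hyperedge has at most $m-(q-j)(Q-1)\le pm+m/Q$ vertices of chosen colors. The vertices outside it have total activation size at most $1\le m/Q$. Hence $\sum_ka_{e,k}X_k\le m(b+2/Q)$, and the shares on each link sum to at most $b(b+2/Q)/\beta\le1$.

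Every hop of task $k$ has delay $X_k/b$, and every stage has delay $\theta\le X_k/b$. Thus $\mathbb ED_k=1$. The task's accuracy is $1$ with probability $p$ and $0$ otherwise.

*No case.* Fix a configuration. Let $B$ be the set of tasks $k$ with $s^{\rm com}_{e,k}>1/m$ for every $e\ni k$. If $B$ contained a hyperedge, the shares on that link would sum to more than one. Hence $|B|<\zeta K$.

Each $k\notin B$ has a hop $e\ni k$ with share at most $1/m$. On that hop, $D_k\ge\eta_{e,k}/\beta$. Therefore

$$
\theta+(1-\theta)U=\frac1K\sum_k\min_e\eta_{e,k}\le\beta\bar D+\zeta. \qquad∎
$$

We now prove the theorem. In the Yes case, $\mathrm{OPT}\ge p$. In the No case, taking expectations in (4) bounds the gain of a $\sigma$-feasible policy by

$$
G=\frac{\sigma\beta+\zeta-\theta}{1-\theta}\le\frac{\sigma b^2-\theta}{1-\theta}+\frac{(\sigma+1)\zeta}{1-\theta}.
$$

Since $\sigma<\sigma^*$, identity (2) with $y=p$ gives

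$$
\frac{\sigma b^2-\theta}{(1-\theta)p}=\rho(\sigma)+\frac{\sigma(1-r)^2(p-p^*)^2}{(1-\theta)p},
\qquad p^*=\frac r{1-r}\sqrt{1-\frac1\sigma}<\frac r{1+r}.
$$

The last term of the first equation tends to zero as $p\downarrow p^*$, including when $p^*=0$. Choosing first $p$ and then $\zeta$ gives $G\le(\rho(\sigma)+\epsilon)p$. ∎

**Online controllers.** Suppose a $\sigma$-feasible controller attains gain $(\rho(\sigma)+2\epsilon)\mathrm{OPT}$ with polynomial horizon and computation. Simulate it, and test (4) in a uniformly random slot. In the No case, (4) always holds. In the Yes case, its left side minus its right side is at most $1$ and has mean at least $(1-\theta)\epsilon p$. So (4) fails with constant probability, which gives NP = RP.

## C Proof of Theorem 3

**Part A: A convex domain.** Index all stages and hops by $j$. A stage has load $\ell_j=\tau_{i,k}$ and floor $1$. A hop has load $\ell_j=a_{i,k}/\hat c_{i,k}$ and floor $\eta^{\min}_{i,k}$. Introduce a delay variable $d_k$ for each task, and put $x_j=d_ks_j/\ell_j$ when $j$ belongs to task $k$. Let

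$$\Lambda=\sum_j\ell_j,\qquad d_{\max}=4\Lambda\,\frac{\sum_k\nu_k}{\min_k\nu_k}.$$

Let $Z$ be the set of points $z=(s,d)$ with valid shares, $0<d_k\le d_{\max}$, and every $x_j$ at least its floor. This set is compact and convex. It contains the box $s_j\in[\ell_j/(2\Lambda),\ell_j/\Lambda]$, $d_k\in[2\Lambda,4\Lambda]$. Writing $x$ for the vector of hop coordinates, define

$$
\Psi(z)=U(\min\{x,\mathbf 1\})-\sum_k\nu_kd_k .
$$

Each $z\in Z$ gives a configuration with rates $\min\{x,\mathbf 1\}$ and delays $D_k\le d_k$, so that $\Phi\ge\Psi(z)$. Conversely, a configuration with all delays at most $d_{\max}$ gives the point $z=(s,D)\in Z$, with $\Psi(z)\ge\Phi$. Any other configuration is worse than $\eta=\mathbf 1$, $s_j=\ell_j/\Lambda$, which has gain $W$ and all delays $\Lambda$. Hence $\max_Z\Psi=\max\Phi$.

**Part B: Concave majorants.** We claim that for each $z'\in Z$, one oracle call per task yields an explicit concave function $\widetilde\Psi$ with

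$$
\widetilde\Psi\ge\Psi\ \text{ on }Z,\qquad \widetilde\Psi(z')\le\Psi(z')+\kappa W. \tag{5}
$$

Fix a task and drop its index. Let $x'$ be its hop coordinates at $z'$, and put $F(x)=A(\min\{x,\mathbf 1\})$ and $\Delta=A(\mathbf 1)-A(\eta^{\min})$. Query a supergradient at $\min\{x',\mathbf 1\}$, and set to zero its coordinates with $x'_i>1$. The result $g\ge0$ is a supergradient of $F$ at $x'$. Set

$$
\xi=\langle g,x\rangle,\qquad \xi_0=\langle g,\eta^{\min}\rangle,\qquad \xi_1=\langle g,x'\rangle+A(\mathbf 1)-F(x').
$$

For all $x\ge\eta^{\min}$ we have $\xi\ge\xi_0$ and

$$
F(x)\le\psi(\xi):=A(\mathbf 1)+\min\{0,\ \xi-\xi_1\},
$$

with equality at $x'$. Taking $x=\eta^{\min}$ gives $\xi_1-\xi_0\le\Delta$. Taking $x=\mathbf 1$ gives $\xi_1\le\langle g,\mathbf 1\rangle\le\xi_0/\theta$.

If $\xi_1\le\xi_0$, then $\psi$ is constant on the domain, and we take $\tilde\psi=\psi$. Otherwise $\xi_0>0$, and we take

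$$
\tilde\psi(\xi)=A(\mathbf 1)+\min\big\{0,\ (\sqrt{\xi_0}+\sqrt{\xi_1})(\sqrt\xi-\sqrt{\xi_1})\big\}.
$$

This is concave in $(s,d)$, because $\sqrt\xi$ is the geometric mean of $d$ and $\sum_ig_is_i/\ell_i$. It equals $\psi$ for $\xi\ge\xi_1$. For $\xi_0\le\xi\le\xi_1$,

$$
0\le\tilde\psi-\psi=(\sqrt{\xi_1}-\sqrt\xi)(\sqrt\xi-\sqrt{\xi_0})
\le\frac{\xi_1-\xi_0}4\cdot\frac{1-\sqrt{\xi_0/\xi_1}}{1+\sqrt{\xi_0/\xi_1}}\le\kappa\Delta .
$$

Replacing each task's $F$ by its $\tilde\psi$ in $\Psi$ proves (5).

**Part C: The algorithm.** Run the ellipsoid method from a ball containing $Z$. At a center outside $Z$, cut with a separating hyperplane. At a center $z'\in Z$, take a supergradient $v$ of $\widetilde\Psi$ at $z'$, and discard the points with $\langle v,z-z'\rangle\le0$. If $v=0$, everything is discarded and we stop. By (5), each discarded $z\in Z$ satisfies

$$
\Psi(z)\le\widetilde\Psi(z)\le\widetilde\Psi(z')\le\Psi(z')+\kappa W .
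$$

Let $z^*$ maximize $\Psi$. Since $\Psi$ is Lipschitz, it is within $\epsilon$ of its maximum on $Z^*=z^*+\delta(Z-z^*)\subseteq Z$, for some $\delta\in(0,1)$ with $\log(1/\delta)$ polynomially bounded. By the box in Part A, $\log(1/\mathrm{vol}\,Z^*)$ is also polynomially bounded.

After polynomially many steps, the ellipsoid has smaller volume than $Z^*$. Some point of $Z^*$ has then been discarded, necessarily at a center in $Z$. The best such center is within $\kappa W+\epsilon$ of optimal. This proves (a).

**Part D: Hardness.** Apply Lemma 2 with $p=1/2$, so that $b=(1+\sqrt\theta)/2$. Take $\hat c=c$ and $\nu_k=\beta/((1-\theta)K)$.

In the Yes case, $\max\Phi\ge\frac12-\frac\beta{1-\theta}$. In the No case, (4) gives $\max\Phi\le\frac{\zeta-\theta}{1-\theta}$. These bounds differ by at least

$$
\frac12-\frac{b^2-\theta+2\zeta}{1-\theta}=\kappa-\frac{2\zeta}{1-\theta},
$$

which exceeds $\kappa-\epsilon$ for small $\zeta$. Since $W=1$, a solver with error $(\kappa-\epsilon)W$ would distinguish the two cases. This proves (b). ∎

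## D Proof of Theorem 4

Let $p=1/q$ for a large integer $q$. Put $p'=p-p^2$, $r=\sqrt\theta$ and $b=r+(1-r)p$. A bar denotes an average over the $n$ links. Constants in $O(\cdot)$ depend only on $\theta$.

**Part A: The network.** Each link independently has capacity $p^4$ with probability $p^4/n$, and capacity $p^{-4}$ otherwise. For every vector $v\ge0$,

$$
(1-p^4)\,\bar v\ \le\ \mathbb E\max_i\frac{v_i}{c_i}\ \le\ \bar v+p^4\max_iv_i. \tag{6}
$$

The lower bound counts only the events in which exactly one link is slow. The upper bound adds the terms of all slow links to the largest possible term of a fast link.

Both tasks have floors $\theta$, weight $1$, and stage times $\theta p^4/2$. On every hop, task 1 has activation size $p^2$ and task 2 has size $1/\theta$. Their targets are

$$
1/R_1=b+p^4,\qquad 1/R_2=1+p^2b+4p^4,
$$

rounded up by at most $p^4$ to make them rational.

Let $A_2\equiv0$. Write $\eta_i$ and $s_i$ for the rates and link shares of task 1, and put $u_i=(\eta_i-\theta)/(1-\theta)$. For a nonempty family $\mathcal H$ of nonempty sets of links, let $A_1$ be

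$$
f_{\mathcal H}(u)=\min\Big\{1,\ \min_{h\in\mathcal H}\frac1{p'|h|}\sum_{i\in h}u_i\Big\}.
$$

This function satisfies Assumption 1, and $W=1$.

**Part B: A planted set gives gain one.** Suppose a set $S$ of links satisfies

$$
|S|\le pn,\qquad |h\cap S|\ge p'|h|\quad\text{for all }h\in\mathcal H. \tag{7}
$$

Let $X_i=1$ on $S$ and $X_i=r$ elsewhere, so that $\bar X\le b$. Set $\eta_i=X_i^2$ and $s_i=p^2X_i$. Give task 2 rates $\theta$ and the remaining bandwidth. Split each node equally. Stage delays are then $\theta p^4$, which is below every hop delay.

For task 1, apply (6) with $v_i=X_i$. For task 2, apply it with

$$v_i=\frac1{1-p^2X_i}\le1+p^2X_i+2p^4\le2 .$$

Both targets are met, and (7) gives gain $1$. The same delay computation with $S=\emptyset$ verifies Assumption 3 with $\gamma=p^3(1-r)$, for every $\mathcal H$.

**Part C: A bound for all feasible policies.** Let $m=\lceil pn\rceil$, let $u_{(m)}$ be the $m$-th smallest coordinate of $u$, and put $\phi(u)=\min\{1,u_{(m)}/p'\}$. We claim that every $(1+p^4)$-feasible policy satisfies

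$$
\mathbb E\,\phi(u)\le\alpha+O(p). \tag{8}
$$

On link $i$, task 2 has delay at least $1/((1-s_i)c_i)\ge(1+s_i)/c_i$. Applying the lower bound in (6) to task 2 and to task 1 gives, respectively,

$$
\mathbb E\,\bar s\le p^2b+O(p^4),\qquad p^2\,\mathbb E\,\overline{\eta/s}\le b+O(p^4).
$$

Since $2\sqrt{\eta_i}\le s_i/p^2+p^2\eta_i/s_i$, we obtain $\mathbb E\,\overline{\sqrt\eta}\le b+O(p^2)$. In terms of $y_i=(\sqrt{\eta_i}-r)/(1-r)\ge0$, this reads $\mathbb E\,\bar y\le p+O(p^2)$. At least $(1-p)n$ coordinates of $y$ are at least $y_{(m)}$, so

$$\mathbb E\,y_{(m)}\le\frac{\mathbb E\,\bar y}{1-p}\le p+O(p^2).$$

Now $u_i=\alpha y_i+(1-\alpha)y_i^2$, which implies

$$\phi(u)\le(\alpha+p/\alpha)\,y_{(m)}/p' .$$

Indeed, if $y_{(m)}\le p/\alpha$, this follows by substitution, and otherwise the right side is at least one. Taking expectations proves (8).

Fix $q$ so large that the bound in (8) is at most $\alpha+\epsilon/2$, and set $\zeta=p^5$.

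**Part D: NP-hardness.** Apply Lemma 1 with $Q=q$ and fraction $p$. Let the links be the vertices, and let $\mathcal H$ be the set of hyperedges.

In the Yes case, a smallest color class satisfies (7), because $q-1=p'q^2$. In the No case, the $m$ links with smallest $u_i$ contain a hyperedge. Hence $f_{\mathcal H}\le\phi$ everywhere, and (8) proves (b).

**Part E: The query bound.** Let $q$ divide $n$, so that $m=pn$. Let $\mathcal H_0$ consist of all $m$-sets of links. For an $m$-set $S$, let

$$\mathcal H_S=\{h\in\mathcal H_0:\ |h\cap S|\ge p'm\}.$$

The instances in (a) are those with $A_1=f_{\mathcal H_S}$. Each satisfies (7).

Let $h(u)$ be the set of the $m$ smallest coordinates of $u$, with ties broken by index. Whenever $h(u)$ belongs to the family, it attains the inner minimum. The oracle then returns the gradient of the corresponding linear function, or zero if the value is $1$. So if $h(u)\in\mathcal H_S$, the oracles for $\mathcal H_S$ and $\mathcal H_0$ agree at $u$, and $f_{\mathcal H_S}(u)\le\phi(u)$.

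Draw $S$ uniformly at random. For fixed $u$, the count $|h(u)\cap S|$ is hypergeometric with mean $pm$. Hoeffding's inequality for sampling without replacement [11] gives

$$
\Pr[h(u)\notin\mathcal H_S]\le e^{-2p^4m}=e^{-2\zeta n}.
$$

We may assume that the controller respects its query limit whatever answers it receives. Fix its coins, the channel sequence, and a uniformly random slot, all independent of $S$. Run it with the oracle for $\mathcal H_0$. Its queries and the point played in the chosen slot form at most $e^{\zeta n}+1$ points, none of which depends on $S$.

Except with probability $(e^{\zeta n}+1)e^{-2\zeta n}$, all these points have $h(u)\in\mathcal H_S$. The run with the oracle for $\mathcal H_S$ is then identical, and its gain in the chosen slot is at most $\phi(u)$. In the remaining event, its gain is at most $1$.

Bound (8) applies to the run on $\mathcal H_S$ for every $S$. The gain averaged over $S$ is therefore at most

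$$
\alpha+\epsilon/2+(e^{\zeta n}+1)e^{-2\zeta n},
$$

which is at most $\alpha+\epsilon$ for large $n$. Some $S$ does no better than the average, and this proves (a). ∎
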